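\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[a4paper,total={6.6in,9in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\argmin}{\operatorname{argmin}}

\title{A Short Proof of Linear Convergence for the Speed Restart Scheme with Hessian-Driven Damping and Constant Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Guo, Maul\'en and Peypouquet proved that, under a Polyak--\L{}ojasiewicz inequality, the function values converge linearly along the speed-restarted trajectories of an inertial system with Hessian-driven damping. We give a short, self-contained proof of their theorem, under the same hypotheses. It rests on one estimate: until the restart, the change in the acceleration is controlled by the current speed. The argument also improves the exponent, whose dependence on the Polyak--\L{}ojasiewicz constant becomes linear instead of quadratic.

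\medskip
\noindent\textbf{Keywords:} Speed restart; Hessian-driven damping; linear convergence.

\medskip
\noindent\textbf{MSC2020:} 37N40 $\cdot$ 90C25 $\cdot$ 65K10.
\end{abstract}

\section{Introduction}

Momentum methods for minimizing a smooth convex function $f$ are often studied through second-order differential equations. Polyak's Heavy Ball Method \cite{Pol64} corresponds to a particle that moves in the potential $f$ with constant friction. Nesterov's method \cite{Nes83} corresponds to a friction coefficient of the form $\alpha/t$, as shown in \cite{SBC16}. Both models oscillate, and a damping term driven by the Hessian was added to them in \cite{AABR02} and \cite{APR16}, respectively, to attenuate this effect. We are concerned with the version with constant coefficients,
\begin{equation}\tag{WIN}\label{WIN}
\ddot x(t)+\alpha\dot x(t)+\beta\nabla^2f(x(t))\dot x(t)+\gamma\nabla f(x(t))=0,
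\qquad \alpha>0,\quad \beta\ge0,\quad \gamma>0.
\end{equation}

\subsubsection*{Restarting rules and their analysis}

Oscillations can also be removed by resetting the velocity to zero at suitable moments. One rule is to do so when the function values begin to increase \cite{OC15}, although, for Nesterov's equation, this may never happen \cite{BCLS26}. The {\it speed restart} of Su, Boyd and Cand\`es \cite{SBC16} acts earlier, as soon as $\|\dot x\|$ stops growing. They proved its linear convergence for Nesterov's equation when $f$ is strongly convex. Maul\'en and Peypouquet \cite{MP23} incorporated Hessian-driven damping and relaxed strong convexity, and a delayed variant was analyzed in \cite{MGP25}. The result for \eqref{WIN} is due to Guo, Maul\'en and Peypouquet \cite[Theorem 2.2]{GMP24}.

These four analyses follow a common method. A weighted supremum of the speed is bounded in terms of the initial gradient, by means of an integral inequality. This bound is inserted into an expansion of $\langle\dot x,\ddot x\rangle$, to show that the restart cannot come too soon. Finally, a contraction factor per cycle is combined with an upper bound for the length of the cycles. The proof in \cite{GMP24}, which is the only one we know for \eqref{WIN}, goes through nine intermediate statements and three thresholds defined by transcendental equations.

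\subsubsection*{Our contribution}

We prove the theorem of \cite{GMP24} with two changes of method. First, we measure errors against the {\it current speed}, rather than the initial gradient. Before the restart, the current speed is the largest one so far, so there is no supremum to estimate and no integral inequality to solve. One sees directly that $\dot x(t)$ is close to $t\ddot x(t)$ for small $t$, whereas these vectors are orthogonal at the restart. Second, we show that each cycle reduces the function value gap by a fraction proportional to {\it its own length}. Long cycles are then harmless, and the restarts need not be counted.

Two ingredients come from the earlier proofs \cite{SBC16,MP23,GMP24}: comparing the velocity with a multiple of the initial gradient, and using monotonicity to carry a lower bound for the speed forward in time. We also count the kinetic energy as part of the decrease of $f$, as is done for frictionless dynamics in \cite{SCF22}. No result from these works is used in the proof.

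Section \ref{sec:scheme} presents the scheme and deduces the theorem from an estimate for one cycle. That estimate is proved in Section \ref{sec:cycle}. Section \ref{sec:constants}, which is not needed for the proof, discusses the constants.

\section{The Restart Scheme and Its Convergence}\label{sec:scheme}

In all that follows, $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R$ is a convex $\mathcal C^2$ function that attains its minimum $f^*$. Its gradient is $L$-Lipschitz with $L>0$, so that $\|\nabla^2f\|\le L$, and there is $\mu>0$ for which the Polyak--\L{}ojasiewicz inequality holds:
\begin{equation}\label{PL}
2\mu\big(f(z)-f^*\big)\le\|\nabla f(z)\|^2\qquad\text{for all }z\in\mathcal H.
\end{equation}

We write $x_z$ for the solution\footnote{As in \cite{AABR02}, the Hessian can be eliminated. With $y=\dot x+\beta\nabla f(x)$, the equation becomes $\dot x=y-\beta\nabla f(x)$, $\dot y=-\alpha y+(\alpha\beta-\gamma)\nabla f(x)$. This vector field is $\mathcal C^1$ and globally Lipschitz, so the solution exists on $[0,\infty)$, is unique, and is of class $\mathcal C^2$.} of \eqref{WIN} that starts at rest from $z$. For $z\notin\argmin(f)$, its {\it speed restart time} is
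\[
T(z)=\inf\Big\{t>0:\ \frac{d}{dt}\|\dot x_z(t)\|^2\le0\Big\}.
\]
Starting from $z_0=z$ and $S_0=0$, set $z_{i+1}=x_{z_i}(T(z_i))$ and $S_{i+1}=S_i+T(z_i)$. The {\it restarted trajectory} is given by
\[
\bm x_z(t)=x_{z_i}(t-S_i)\qquad\text{for }t\in[S_i,S_{i+1}].
\]
If $z\in\argmin(f)$, there is no motion, and $\bm x_z\equiv z$.

Taking the inner product of \eqref{WIN} with the velocity, and using $\nabla^2f\succeq0$, we get the usual energy inequality
\begin{equation}\label{energy}
-\gamma\frac{d}{dt}f(x_z(t))\ \ge\ \frac12\frac{d}{dt}\|\dot x_z(t)\|^2+\alpha\|\dot x_z(t)\|^2.
\end{equation}
In particular, $f(x_z(t))$ does not increase before time $T(z)$.

To describe the rate, let
\begin{equation}\label{constants}
\theta(t)=(\alpha+\beta L)t+\gamma Lt^2,\qquad
K=\frac89\,\alpha\gamma\mu\tau^2,\qquad C=e^{K\tau},
\end{equation}
where $\tau$ is the positive solution of $\theta(\tau)=\frac12$. We shall see in Section \ref{sec:cycle} that, for every $z\notin\argmin(f)$,
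\begin{equation}\label{times}
\tau\le T(z)\le 1/K,\qquad x_z(T(z))\notin\argmin(f),
\end{equation}
and
\begin{equation}\label{decrease}
f(x_z(t))-f^*\le(1-Kt)\big(f(z)-f^*\big)\qquad\text{for }\tau\le t\le T(z).
\end{equation}

\begin{theorem}\label{main}
Let $f$ be as above, let $\alpha>0$, $\beta\ge0$ and $\gamma>0$, and let $C,K>0$ be given by \eqref{constants}. For each $z\in\mathcal H$, the restarted trajectory $\bm x_z$ is defined on $[0,\infty)$, and
\[
f(\bm x_z(t))-f^*\le Ce^{-Kt}\big(f(z)-f^*\big)\le\frac{CL}{2}e^{-Kt}\operatorname{dist}\big(z,\argmin(f)\big)^2
\]
for every $t\ge0$.
\end{theorem}

\begin{proof}
We may assume that $z\notin\argmin(f)$. By \eqref{times}, all the $z_i$ are well defined and $S_i\to\infty$. Since $1-u\le e^{-u}$, applying \eqref{decrease} at the end of each cycle gives $f(z_i)-f^*\le e^{-KS_i}(f(z)-f^*)$. Now write $t=S_i+s$, with $0\le s\le T(z_i)$. Then
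\[
f(\bm x_z(t))-f^*\le e^{-K(s-\tau)}\big(f(z_i)-f^*\big)\le Ce^{-Kt}\big(f(z)-f^*\big),
\]
where the first step holds by \eqref{decrease} if $s\ge\tau$, and by the monotonicity of the function values if $s<\tau$. Finally, $f(z)-f^*\le\frac L2\|z-p\|^2$ for every minimizer $p$, because $\nabla f$ is $L$-Lipschitz and vanishes at $p$.
\end{proof}

\section{Behavior of the system during one cycle}\label{sec:cycle}

It remains to prove \eqref{times} and \eqref{decrease}. Fix $z\notin\argmin(f)$, and abbreviate
\[
x=x_z,\qquad T=T(z),\qquad a=\ddot x(0)=-\gamma\nabla f(z)\neq0.
\]
Since $\langle\dot x(t)/t,\ddot x(t)\rangle\to\|a\|^2>0$ as $t\downarrow0$, we have $T>0$. By the definition of $T$, the speed $\|\dot x\|$ is strictly increasing up to time $T$. For the moment, $T$ may be infinite, but $t$ always denotes a finite time.

\subsection{A preliminary estimate}

\begin{lemma}\label{lem}
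If $0\le t\le T$, both $t\ddot x(t)$ and $\dot x(t)$ lie within distance $\theta(t)\|\dot x(t)\|$ of $ta$.
\end{lemma}

\begin{proof}
For $s\in[0,t]$, the monotonicity of the speed gives $\|\dot x(s)\|\le\|\dot x(t)\|$ and $\|x(s)-z\|\le t\|\dot x(t)\|$. Hence, by \eqref{WIN},
\begin{align*}
\|\ddot x(s)-a\|
&=\big\|\alpha\dot x(s)+\beta\nabla^2f(x(s))\dot x(s)+\gamma\big(\nabla f(x(s))-\nabla f(z)\big)\big\|\\
&\le(\alpha+\beta L+\gamma Lt)\,\|\dot x(t)\|.
\end{align*}
For the first claim, take $s=t$ and multiply by $t$. For the second, use $\dot x(t)-ta=\int_0^t(\ddot x(s)-a)\,ds$.
\end{proof}

\subsection{Lower bounds for the restart time and the speed}

\begin{corollary}\label{cor}
We have $T\ge\tau$ and $\|\dot x(\tau)\|\ge\frac23\gamma\tau\|\nabla f(z)\|$.
\end{corollary}

\begin{proof}
If $T$ is finite, then $\langle\dot x(T),\ddot x(T)\rangle=0$ by continuity. Pythagoras' theorem and Lemma \ref{lem} yield
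\[
0<\|\dot x(T)\|\le\|\dot x(T)-T\ddot x(T)\|\le2\theta(T)\|\dot x(T)\|,
\]
so $\theta(T)\ge\frac12$. Thus $T\ge\tau$, whether $T$ is finite or not. We may therefore apply Lemma \ref{lem} at $t=\tau$, and obtain $\tau\|a\|\le(1+\theta(\tau))\|\dot x(\tau)\|=\frac32\|\dot x(\tau)\|$.
\end{proof}

\subsection{Decrease of the function values}

\begin{proposition}\label{prop}
Statements \eqref{times} and \eqref{decrease} hold.
\end{proposition}

\begin{proof}
Let $\tau\le t\le T$. We integrate \eqref{energy} over $[0,t]$, and then use the monotonicity of the speed and the inequality $\alpha\tau\le\theta(\tau)=\frac12$:
\begin{align*}
\gamma\big(f(z)-f(x(t))\big)
&\ge\frac12\|\dot x(t)\|^2+\alpha\int_0^t\|\dot x(s)\|^2\,ds\\
&\ge\Big(\frac12+\alpha(t-\tau)\Big)\|\dot x(\tau)\|^2
\ \ge\ \alpha t\,\|\dot x(\tau)\|^2.
\end{align*}
By Corollary \ref{cor} and \eqref{PL}, we have $\alpha\|\dot x(\tau)\|^2\ge\frac49\alpha\gamma^2\tau^2\|\nabla f(z)\|^2\ge\gamma K(f(z)-f^*)$. This proves \eqref{decrease}.

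The left-hand side of \eqref{decrease} is nonnegative, which forces $T\le1/K$, and we already know that $T\ge\tau$. Lastly, \eqref{energy} at time $T$ reads $-\gamma\langle\nabla f(x(T)),\dot x(T)\rangle\ge\alpha\|\dot x(T)\|^2>0$, so $x(T)$ is not a minimizer.
\end{proof}

The proof of Theorem \ref{main} is now complete.

\section{Some Comments on the Constants}\label{sec:constants}

Solving the quadratic equation for $\tau$, we find
\[
K=\frac{8\alpha\gamma\mu}{9\Big(\alpha+\beta L+\sqrt{(\alpha+\beta L)^2+2\gamma L}\Big)^2}.
\]
The factor $C$ is close to $1$. Indeed, $\alpha\tau+\gamma L\tau^2\le\frac12$ implies $(\alpha\tau)(\gamma L\tau^2)\le\frac1{16}$, and so $K\tau\le\frac{\mu}{18L}$. Unless $f$ is constant, \eqref{PL} and the standard inequality $\|\nabla f\|^2\le2L(f-f^*)$ give $\mu\le L$, whence $C\le e^{1/18}<1.06$.

The exponent in \cite{GMP24} is $-\ln(Q)/\tau^*$, where $Q$ is a contraction factor per cycle and $\tau^*$ is an upper bound for the restart times. If $\alpha,\beta,\gamma,L$ are fixed and $\mu\to0$, the formulas in \cite[Propositions 3.8 and 3.9]{GMP24} give $1-Q=O(\mu)$ and $1/\tau^*=O(\mu)$, so that exponent is $O(\mu^2)$. Our gain does not come from tighter bounds for $T(z)$, which we have not tried to optimize. It comes from \eqref{decrease}, which avoids pairing the decrease of the shortest cycle with the duration of the longest one.

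\begin{example}[The order in $\mu$ is optimal]
Take $f(x)=\frac\mu2x^2$ on $\mathbb R$, with $0<\mu\le L$. During each cycle, \eqref{energy} gives $\alpha|\dot x|\le\gamma|f'(x)|$, and therefore
\[
\frac{d}{dt}f(x(t))\ge-\frac\gamma\alpha f'(x(t))^2=-\frac{2\gamma\mu}{\alpha}f(x(t)).
\]
It follows that $f(\bm x_z(t))\ge e^{-2\gamma\mu t/\alpha}f(z)$ for all $t\ge0$. Hence Theorem \ref{main} cannot hold with an exponent larger than $2\gamma\mu/\alpha$. The ratio of $K$ to this value is $\frac49(\alpha\tau)^2$, which does not depend on $\mu$.
\end{example}

\end{document}
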